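# EXACT LIMITS OF RATIONAL QUASI-INTERPOLATION AT RANDOM CENTERS: OPTIMAL KERNELS AND SHARP CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rational quasi-interpolant divides a kernel sum of function values by the sum of the kernel weights. We determine how accurate it can be when the $N$ centers are independent and uniformly distributed and the target lies in an $L^2$-Sobolev ball of order $m>1$. The kernel must be chosen before the centers are drawn, but it may change sign, be singular, and depend arbitrarily on $N$ and on the prediction point. The value at the nearest center may replace the quotient, for instance when the denominator is small. On the $d$-dimensional torus, the least worst-case mean squared error has order $N^{-2}$ for $d=1$, order $(N\ln N)^{-1}$ for $d=2$, and order $N^{-2m/(2m+d-2)}$ for $d\ge3$. For $d\ge 2$ we find the exact asymptotic constant. For $d\ge3$ it is given by the Dirichlet energy of the least superharmonic majorant of Pinsker's filter. For $d=2$ and $m\le2$ it is attained by a truncation of Shepard's inverse-square kernel. The same orders hold for the interior error on bounded domains.

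**Key words.** bias-variance decomposition, lower bounds, Monte Carlo method, obstacle problem, quasi-interpolation, Shepard's method

**AMS subject classifications.** 41A25, 41A44, 41A63, 62G08, 65D15

## 1. Introduction.

Let $\Omega$ be a bounded domain in $\mathbb R^d$ or the $d$-dimensional torus, and let $X_1,\dots,X_N$ be independent and uniformly distributed on $\Omega$. Given the exact values $f(X_j)$ of a function with $m$ square integrable derivatives, we consider the approximation

$$
f(x)\approx\frac{\sum_{j=1}^N K(x,X_j)f(X_j)}{\sum_{j=1}^N K(x,X_j)},\qquad x\in\Omega. \tag{1.1}
$$

We ask how small its mean squared error can be made by the choice of the kernel $K$.

Formula (1.1) goes back to Shepard [13] in approximation theory, and it is the Nadaraya–Watson estimator in statistics. Farwig [4] found convergence rates for Shepard's power kernels at deterministic centers. Gao, Fasshauer, Sun, and Zhou [5] took $K(x,t)=\psi_h(x-t)$, where $\psi_h=h^{-d}\psi(\cdot/h)$ and $\psi$ satisfies a moment condition of order $m$. They bounded the mean squared error of the unnormalized sum by $CN^{-2m/(2m+d)}$ [5, Theorem 3.4] and treated the quotient by comparison with that sum. In their experiments the quotient was usually more accurate and showed higher orders [5, Remark 4.1]. Recently, Gao, Hu, Sun, and Zhou [6] proved concentration inequalities for the quotient with nonnegative kernels and Hölder exponents $m\le1$. They estimate numerator and denominator separately and arrive at the same exponent.

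It is known that the fluctuations of numerator and denominator partly cancel. Singer [14] used this to sharpen variance estimates for graph Laplacians, and the effect also appears in the treatment of noiseless nearest neighbor averages by Biau and Devroye [2]. We claim no novelty for this cancellation. Singular kernels have been studied mainly for noisy data [1, 3, 11]. In particular, Mitra and Sire [11] showed that the kernel $|x-t|^{-d}$ reduces the noise variance by a factor $\ln N$. Outside the class (1.1), local polynomial methods recover smooth functions from random centers with a mean squared error of order $N^{-2m/d}$, up to logarithms in some settings [8, 9, 15]. The information-theoretic lower bounds that match this order apply to all algorithms, and so do not detect any cost of the form (1.1). We know of no earlier work that determines this cost over all kernels.

We do so here for every $m>1$, with a nearest neighbor fallback for the quotient (Definition 2.1). The optimal mean squared error has order

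$$
N^{-2}\quad(d=1),\qquad (N\ln N)^{-1}\quad(d=2),\qquad N^{-2m/(2m+d-2)}\quad(d\ge3).
$$

On the torus we obtain the exact constant for all $d\ge2$, and on bounded domains we obtain the order of the interior error. Thus the rate in [5] can always be improved. For $d\ge3$, normalization is worth exactly two dimensions. No kernel reaches $N^{-2m/d}$.

The constants are modeled on Pinsker's theorem [12, 16], whose method of least favorable priors we borrow. In that theorem the variance is the squared $L^2$ norm of a Fourier multiplier. For (1.1) it is the Dirichlet energy of the multiplier, so the optimal kernel solves an obstacle problem and the plane is critical. The main difficulty is that an arbitrary kernel need not have any moments, so there is no bias-variance decomposition to start from. We show that high accuracy itself forces the denominator to concentrate. The tools for this step are symmetrization [10] and the truncation used in classical weak laws of large numbers [7].

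Section 2 defines the schemes and collects auxiliary facts. Section 3 states and proves the two main theorems. Section 4 applies them to Shepard's kernel and to the dimensions used in the experiments of [5].

## 2. Preliminaries.

### 2.1. Sobolev spaces and rational schemes.

We identify $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$ with $[-\pi,\pi)^d$ and give it the uniform probability measure $\lambda$. Put

$$
e_n(t)=e^{in\cdot t},\qquad \hat f(n)=\int f\,\overline{e_n}\,d\lambda,\qquad |f|_m^2=\sum_{n\in\mathbb Z^d}|n|^{2m}|\hat f(n)|^2 .
$$

Norms on the torus refer to $\lambda$, and $\iota_1,\dots,\iota_d$ are the coordinate vectors of $\mathbb Z^d$. Throughout, $m>1$ is a fixed real number. We do not need $m>d/2$, because values at random centers are defined almost surely. We allow complex targets. Since all weights are real, this does not change any worst-case error. Positive constants $c,C$ are independent of $N$, and all limits are taken as $N\to\infty$.

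**Definition 2.1** (rational scheme). *A rational scheme $Q^*$ consists of a Borel function $K:\Omega\times\Omega\to\mathbb R$ and a Borel set of tuples $(x,X_1,\dots,X_N)$, called the guard, on which $\sum_jK(x,X_j)\ne0$. On the guard, $Q^*f(x)$ is the quotient (1.1). Off the guard, $Q^*f(x)=f(X_*(x))$, where $X_*(x)$ is the center nearest to $x$.*

The kernel and the guard may depend on $N$ and $m$, but not on $f$. For a positive kernel the guard may contain all tuples, which gives the plain quotient. Allowing other guards only strengthens our lower bounds, since they then cannot be attributed to rare small denominators.

A bounded, compactly supported function $\psi$ on $\mathbb R^d$ satisfies the *moment condition of order $q$* if $\int\psi=1$ and $\int y^\alpha\psi(y)\,dy=0$ for $0<|\alpha|<q$. Such functions exist for every $q$.

### 2.2. A bias-variance functional.

For real $k\in L^2(\mathbb T^d)$ with $\int k\,d\lambda=1$, define

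$$
\ell_N(k,n)=|1-\hat k(n)|^2+\frac1N\int k^2|e_n-1|^2\,d\lambda . \tag{2.1}
$$

By Parseval's identity,

$$
\int k^2|e_n-1|^2\,d\lambda=\sum_{l\in\mathbb Z^d}|\hat k(l+n)-\hat k(l)|^2 . \tag{2.2}
$$

### 2.3. An obstacle problem.

Let $d\ge3$ and $r_0=\big(\frac{d-2}{m+d-2}\big)^{1/m}$. Define on $\mathbb R^d$

$$
u(\xi)=\begin{cases}1-|\xi|^m,&|\xi|\le r_0,\\ (1-r_0^m)(r_0/|\xi|)^{d-2},&|\xi|>r_0,\end{cases}
\qquad
w_0(\xi)=\frac{m(m+d-2)}{|\xi|^2}\mathbb 1_{\{|\xi|<r_0\}} .
$$

The choice of $r_0$ makes $u$ continuously differentiable. Its outer radial profile is convex and tangent to the concave function $1-r^m$, so $u\ge(1-|\xi|^m)_+$. Differentiation gives

$$
-\Delta u=w_0(1-u)\ge0 \tag{2.3}
$$

in the sense of distributions. By the minimum principle outside the ball $|\xi|\le r_0$, the function $u$ is the least superharmonic majorant of Pinsker's filter $(1-|\xi|^m)_+$. Integration in polar coordinates gives

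$$
D:=\int_{\mathbb R^d}|\nabla u|^2\,d\xi=\frac{2m^2(d-2)\,|\mathbb S^{d-1}|}{(m+d-2)(2m+d-2)}\;r_0^{\,d-2}. \tag{2.4}
$$

**Lemma 2.2.** *Let $D'=\int w_0|\xi|^{2m}d\xi$. For every $b\in W_2^1(\mathbb R^d)$,*

$$
J(b):=\int|\nabla b|^2\,d\xi+\int w_0|1-b|^2\,d\xi\ \ge\ D+D'.
$$

*Proof.* The right-hand side of (2.3) is in $L^2(\mathbb R^d)$. Hence $\int\nabla u\cdot\nabla b=\int w_0(1-u)b$ for $b\in W_2^1$. The identity also holds for $b=u$, since the boundary term in Green's formula on $|\xi|=R$ is $O(R^{2-d})$. Therefore

$$
\int\nabla u\cdot\nabla b+\int w_0(1-u)(1-b)=\int w_0(1-u)=J(u).
$$

The Cauchy–Schwarz inequality gives $J(u)\le J(b)$, and $J(u)=D+D'$. ∎

### 2.4. Sums of independent vectors.

Let $Y_j$ be independent, centered, bounded random vectors in a Euclidean space. Expanding the fourth power gives

$$
\mathbb E\Big|\sum_j Y_j\Big|^4\le\sum_j\mathbb E|Y_j|^4+3\sum_{i\ne j}\mathbb E|Y_i|^2\,\mathbb E|Y_j|^2. \tag{2.5}
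$$

For fixed vectors $y_j$ and independent uniform signs $\zeta_j$, (2.5) and the Paley–Zygmund inequality imply

$$
\mathbb P\Big\{\Big|\sum_j\zeta_jy_j\Big|\ge\frac12\Big(\sum_j|y_j|^2\Big)^{1/2}\Big\}\ge\frac3{16}. \tag{2.6}
$$

For nonnegative random variables $F_N,F_N'$, we write $F_N=O_P(F_N')$ if

$$
\lim_{M\to\infty}\limsup_N\mathbb P\{F_N>MF_N'\}=0.
$$

We write $F_N=o_P(F_N')$ if $\mathbb P\{F_N>\eta F'_N\}\to0$ for every $\eta>0$.

## 3. The main results.

With $D$ as in (2.4), set

$$
\gamma_N=\begin{cases}N^{-2},&d=1,\\[4pt] \dfrac{2\pi m}{m-1}\,\dfrac1{N\ln N},&d=2,\\[10pt] \Big(\dfrac{D}{dN}\Big)^{2m/(2m+d-2)},&d\ge3.\end{cases}
$$

**Theorem 3.1** (exact error on the torus). *Let $m>1$, let the centers be independent and uniform on $\mathbb T^d$, and put*

$$
\mathcal E_N=\inf_{Q^*}\ \sup_{|f|_m\le1}\mathbb E\|Q^*f-f\|_2^2,
$$

*where the infimum is over all rational schemes. If $d\ge2$, then $\mathcal E_N/\gamma_N\to1$. If $d=1$, then $c\gamma_N\le\mathcal E_N\le C\gamma_N$ for large $N$.*

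**Theorem 3.2** (optimal order on bounded domains). *Let $m>1$, and let $\Omega\subset\mathbb R^d$ be bounded and open. Let $V$ be a nonempty open set with $\overline V\subset\Omega$, and let the centers be independent and uniform on $\Omega$. For large $N$,*

$$
c\gamma_N\le\inf_{Q^*}\ \sup_{\|f\|_{W_2^m(\mathbb R^d)}\le1}\mathbb E\|Q^*f-f\|_{L^2(V)}^2\le C\gamma_N .
$$

*For $d\ge3$, the order is attained by $K(x,t)=\psi_h(x-t)$ with $h=N^{-1/(2m+d-2)}$ and the guard $\frac{|\Omega|}N\sum_j\psi_h(x-X_j)\ge\frac12$. Here $\psi$ is any bounded, compactly supported function satisfying the moment condition of order $\lceil m\rceil$.*

*Remark 3.3.* Without normalization the exponent of [5] cannot be improved. Let $Qf(x)=N^{-1}\sum_jK(x,X_j)f(X_j)$ on $\mathbb T^d$. Suppose its mean squared error is at most $\epsilon^2$ for $f=1$ and for all $f=|n|^{-m}e_n$, with $\epsilon$ small. The variance for $f=1$ gives $\|K\|_2^2\le4+N\epsilon^2$. The bias for $e_n$ shows that the integral operator with kernel $K$ maps $e_n$ to a function of norm at least $1/2$ whenever $0<|n|^m\le1/(2\epsilon)$. Its squared Hilbert–Schmidt norm $\|K\|_2^2$ is therefore at least $c\epsilon^{-d/m}$. Hence $\epsilon^2\ge cN^{-2m/(2m+d)}$.

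We prove the two theorems together. In subsections 3.1 and 3.2, the centers are uniform on a Borel set $\Omega\subseteq\mathbb T^d$ of measure $\kappa=\lambda(\Omega)>0$.

### 3.1. Construction of optimal kernels.

**Proposition 3.4** (bound of the mean squared error). *Let $V\subseteq\Omega$ be a Borel set. Let $k=k_N$ be real, with $\int k\,d\lambda=1$ and $\|k\|_\infty+\|k\|_2^2=O(N/\ln^3N)$. Suppose that $k(x-t)=0$ whenever $x\in V$ and $t\notin\Omega$. Define $Q^*$ by the kernel $k(x-t)$ and the guard*

$$
r(x):=\frac\kappa N\sum_jk(x-X_j)\ge\frac12 .
$$

*Then*

$$
\sup_{|f|_m\le1}\mathbb E\|Q^*f-f\|_{L^2(V)}^2\le(1+o(1))\sup_{n\ne0}\frac{\ell_N(k,n)}{|n|^{2m}}+O(N^{-3}).
$$

*Proof.* On the guard, the error at $x$ is $\Phi(x)/r(x)$, where

$$
\Phi(x)=\frac\kappa N\sum_jk(x-X_j)\big(f(X_j)-f(x)\big).
$$

For $x\in V$, the mean of $\Phi(x)$ is $k*f(x)-f(x)$. Its variance is at most $N^{-1}\int k(y)^2|f(x-y)-f(x)|^2d\lambda(y)$. Integrating in $x$ and using Parseval's identity, we get

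$$
\mathbb E\|\Phi\|_{L^2(V)}^2\le\sum_{n\ne0}|\hat f(n)|^2\ell_N(k,n).
$$

Let $\eta=(\ln N)^{-1/2}$. For large $N$, the event $\{r(x)\ge1-\eta\}$ lies in the guard, and it contributes at most $(1-\eta)^{-2}$ times this sum.

On the complementary event, whether or not the guard holds, the squared error is at most $CN^2\sum_j|f(X_j)-f(x)|^2$. The summands of $r(x)$ have size $O(\ln^{-3}N)$ and total variance $O(\ln^{-3}N)$. Conditional on any one center, the mean of $r(x)$ is $1+O(\ln^{-3}N)$. Bernstein's inequality gives

$$
\mathbb P\{r(x)<1-\eta\mid X_j\}\le e^{-c\ln^2N}.
$$

Since $\int\mathbb E|f(X_j)-f(x)|^2d\lambda(x)\le2|f|_m^2/\kappa$, this event contributes at most $CN^3e^{-c\ln^2N}=O(N^{-3})$. ∎

**Lemma 3.5** (upper bound on the torus). *If $d\ge2$, then $\limsup\mathcal E_N/\gamma_N\le1$.*

*Proof.* Let $U:\mathbb R^d\to[0,1]$ be radial, Lipschitz, compactly supported, and equal to $1$ on $[-\frac12,\frac12]^d$. Define a real trigonometric polynomial $k$ by

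$$
\hat k(n)=\int_{[-1/2,1/2]^d}U(n+y)\,dy.
$$

Then $\int k\,d\lambda=1$, and both $\|k\|_\infty$ and $\|k\|_2^2$ are at most $\int U$. By (2.2), Jensen's inequality, and radial symmetry,

$$
\int k^2|e_n-1|^2d\lambda\le\int|U(\xi+n)-U(\xi)|^2d\xi\le\int|n\cdot\nabla U|^2d\xi=\frac{|n|^2}d\int|\nabla U|^2d\xi. \tag{3.1}
$$

*Case $d=2$.* Put $R=(N\ln^2N)^{1/(2m)}$ and $R'=N^{1/2}/\ln^2N$, so that $L:=\ln(R'/R)\sim\frac{m-1}{2m}\ln N$. Let $U=1$ for $|\xi|\le R$, let $U=0$ for $|\xi|\ge R'$, and let $U=L^{-1}\ln(R'/|\xi|)$ in between. Then $\int U=O(N/\ln^4N)$ and $\int|\nabla U|^2=2\pi/L$. Also $\hat k(n)=1$ for $|n|\le R-1$. Thus, for all $n\ne0$,

$$
|n|^{-2m}\ell_N(k,n)\le(R-1)^{-2m}+\frac{\pi}{NL}=(1+o(1))\gamma_N .
$$

Proposition 3.4 with $V=\Omega=\mathbb T^d$ gives the claim.

*Case $d\ge3$.* Let $h$ be defined by

$$
h^{2m+d-2}=\frac D{dN},\qquad\text{so that}\qquad \gamma_N=h^{2m}=\frac{Dh^{2-d}}{dN}. \tag{3.2}
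$$

Fix $0<\delta<1/2$, and put

$$
u_\delta=\min\Big\{1,\frac{(u-\delta)_+}{1-2\delta}\Big\},\qquad U(\xi)=u_\delta(h\xi).
$$

The function $u_\delta$ has compact support and equals $1$ near the origin. It satisfies

$$
|\nabla u_\delta|\le\frac{|\nabla u|}{1-2\delta},\qquad 1-u_\delta\le\frac{1-u}{1-2\delta}\le\frac{|\xi|^m}{1-2\delta}.
$$

We have $\int U=O(h^{-d})=O(N^{d/(2m+d-2)})$, so Proposition 3.4 applies.

By (3.1) and (3.2), the second term of $\ell_N(k,n)$ is at most $(1-2\delta)^{-2}|n|^2h^{2m}$. The first term vanishes for $|n|\le c_\delta/h$, with some $c_\delta>0$. For the remaining $n$ it is at most $(1-2\delta)^{-2}h^{2m}(|n|+\sqrt d)^{2m}$, and for these $n$ we have $|n|^2=o(|n|^{2m})$ uniformly. Hence

$$
\sup_{n\ne0}|n|^{-2m}\ell_N(k,n)\le(1+o(1))(1-2\delta)^{-2}\gamma_N.
$$

Let $N\to\infty$ and then $\delta\to0$. ∎

### 3.2. From arbitrary kernels to the bias-variance functional.

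A sequence of *priors* $p=p^{(N)}$ is *admissible* if each $p$ is a finitely supported nonnegative function on $\mathbb Z^d\setminus\{0\}$ and

$$
\sum_np_n|n|^{2m}\le1,\qquad p_{\iota_1},\dots,p_{\iota_d}\ge c_0,
$$

with $c_0>0$ independent of $N$. For a rational scheme, put

$$
\mathcal R_N(x)=\sum_np_n\,\mathbb E|Q^*e_n(x)-e_n(x)|^2 .
$$

**Proposition 3.6** (reduction to a quadratic problem). *Let $p$ be admissible, and let $0<\varepsilon=\varepsilon_N=o(N^{-1/d})$. Suppose that*

$$
\liminf_N\ \varepsilon^{-2}\sum_np_n\ell_N(k_N,n)\ge1 \tag{3.3}
$$

*for every sequence of real functions $k_N$ with $\int k_N\,d\lambda=1$ and $\|k_N\|_2^2=o(N)$. Then, for every sequence of rational schemes and of points $x_N\in\Omega$,*

$$
\liminf_N\ \varepsilon^{-2}\mathcal R_N(x_N)\ge\kappa .
$$

The proof rests on Lemma 3.7 below. Translate so that $x_N=0$, and write $K(t)$ for $K(0,t)$, extended by zero outside $\Omega$. The law $\mu$ of the centers is uniform on the translated set $\Omega$, so $\mu\le\lambda/\kappa$. Define

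$$
g(t)=(e^{it_1}-1,\dots,e^{it_d}-1)\in\mathbb R^{2d},\qquad \rho=\min_j|g(X_j)|,
$$

$$
K_j=K(X_j),\qquad Y_j=K_j\,g(X_j),\qquad S=\sum_jK_j,\qquad T=\sum_jY_j .
$$

Since $|g(t)|\ge2|t|/\pi$, we have $\mathbb P\{\rho\le M\varepsilon\}\le CN(M\varepsilon)^d$. Therefore

$$
\varepsilon=o_P(\rho). \tag{3.4}
$$

**Lemma 3.7** (stability of the denominator). *Let $\varepsilon=o(N^{-1/d})$. Suppose that $\mathbb P\{S=0\}\to0$ and $|T|=O_P(\varepsilon|S|)$. After $K$ is divided by a suitable nonzero number depending on $N$,*

$$
S\to1\quad\text{and}\quad\sum_jK_j^2\to0\quad\text{in probability},\qquad \max_j|Y_j|=O_P(\varepsilon). \tag{3.5}
$$

*Proof.* Take an independent second sample $X_1',\dots,X_N'$, and mark its quantities with primes. Put

$$
\sigma^2=\sum_j(K_j^2+K_j'^2),\qquad \tau^2=\sum_j(|Y_j|^2+|Y_j'|^2),\qquad \Gamma^2=\sum_j|Y_j-Y'_j|^2,
$$

and let $\Theta=|S+S'|+\sigma$.

*Step 1: $\Gamma=O_P(\varepsilon\Theta)$.* Exchange each pair $X_j,X_j'$ independently with probability $1/2$, and mark the resulting sums with tildes. The exchange preserves the joint law of the samples and the values of $\sigma$, $\Gamma$, and $S+S'$. For independent uniform signs $\zeta_j$,

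$$
\tilde T-\tilde T'=\sum_j\zeta_j(Y_j-Y_j'),\qquad \tilde S-\tilde S'=\sum_j\zeta_j(K_j-K'_j).
$$

Condition on the two samples. By (2.6), $|\tilde T-\tilde T'|\ge\Gamma/2$ with probability at least $3/16$. By Chebyshev's inequality,

$$
\mathbb P\{|\tilde S-\tilde S'|>M\sigma\mid\text{samples}\}\le2/M^2. \tag{3.6}
$$

Use (3.6) with $M=4$. With conditional probability at least $1/16$, we then have both

$$
|\tilde T|+|\tilde T'|\ge\Gamma/2,\qquad |\tilde S|+|\tilde S'|=\max\{|S+S'|,|\tilde S-\tilde S'|\}\le4\Theta .
$$

Now let $M>0$ be arbitrary. If $\Gamma>8M\varepsilon\Theta$, these inequalities force $|\tilde T|>M\varepsilon|\tilde S|$ or $|\tilde T'|>M\varepsilon|\tilde S'|$. Consequently

$$
\mathbb P\{\Gamma>8M\varepsilon\Theta\}\le32\,\mathbb P\{|T|>M\varepsilon|S|\},
$$

which proves the claim.

*Step 2: $\tau=O_P(\Gamma)$.* The map $g$ is injective, and its image lies on a sphere through the origin. A real line through the origin therefore contains $g(t)$ for at most one $t\ne0$. Thus the image of $\lambda$ under $t\mapsto\mathbb Rg(t)$ is a measure without atoms on a compact projective space. Such a measure gives uniformly small mass to small balls.

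Let $\theta_j$ be the angle between the lines $\mathbb Rg(X_j)$ and $\mathbb Rg(X_j')$. Since $\mu\le\lambda/\kappa$, it follows that

$$
\mathbb P\{\sin\theta_j<\alpha\mid X_1,\dots,X_N\}\le\omega(\alpha),
$$

where $\omega$ does not depend on $N$ or $j$, and $\omega(\alpha)\to0$ as $\alpha\to0$.

Apply Markov's inequality conditionally on the first sample. With probability at least $1-2\omega(\alpha)$, the indices with $\sin\theta_j<\alpha$ carry at most half of $\sum_j|Y_j|^2$. Since $|Y_j-Y_j'|\ge|Y_j|\sin\theta_j$, on that event $\Gamma^2\ge\frac12\alpha^2\sum_j|Y_j|^2$. The same argument applies to the second sample, and the claim follows.

*Step 3: conclusion.* Steps 1 and 2 give

$$
\sigma\min\{\rho,\rho'\}\le\tau=O_P(\varepsilon\Theta).
$$

By (3.4), $\sigma=o_P(\Theta)$, and hence $\sigma=o_P(|S+S'|)$. By (3.6), $|S-S'|=O_P(\sigma)$. Combining these relations gives $|S-S'|=o_P(|S'|)$.

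Since $\mathbb P\{S'=0\}\to0$, there are $\eta_N\to0$ such that

$$
\mathbb P\{S'\ne0,\ |S-S'|\le\eta_N|S'|\}\ge1-\eta_N .
$$

By independence and Fubini's theorem, some number $b_N\ne0$ satisfies $\mathbb P\{|S-b_N|\le\eta_N|b_N|\}\ge1-\eta_N$. Divide $K$ by $b_N$. All relations above are homogeneous in $K$. We now have $S,S'\to1$, $\sigma\to0$, and $\Theta\to2$ in probability, and so $\tau=O_P(\varepsilon)$. This proves (3.5). ∎

*Proof of Proposition 3.6.* Suppose that $\mathcal R_N(0)\le\kappa_0\varepsilon^2$ along a subsequence, with $\kappa_0<\kappa$. We work along this subsequence. Hypothesis (3.3) applies to subsequences as well, since one can take $k_N=1$ at the other indices. Let

$$
G(t)=\big(\sqrt{p_n}\,(e_n(t)-1)\big)_n,\qquad Z=\sum_jK_jG(X_j).
$$

Admissibility and the inequality $|e_n(t)-1|\le|n|\,|g(t)|$ give

$$
\sqrt{c_0}\,|g|\le|G|\le|g|,\qquad |Z|\ge\sqrt{c_0}\,|T|.
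$$

If $A$ is the event that the guard holds, then

$$
\mathcal R_N(0)=\mathbb E\big[|Z|^2/S^2;\,A\big]+\mathbb E\big[|G(X_*)|^2;\,A^c\big]. \tag{3.7}
$$

*Step 1: normalization.* The second term of (3.7) gives

$$
\mathbb P(A^c)\le\mathbb P\{\rho\le M\varepsilon\}+\frac1{c_0M^2}
$$

for every $M$. By (3.4), $\mathbb P(A)\to1$, and in particular $\mathbb P\{S=0\}\to0$. The first term of (3.7) gives

$$
\mathbb P\{|T|>M\varepsilon|S|\}\le\mathbb P(A^c)+\frac1{c_0M^2}.
$$

Thus Lemma 3.7 applies. Rescaling $K$ does not change the quotient, so we may assume (3.5).

*Step 2: truncation.* Fix $0<\delta<1$. Define

$$
H=\{t\in\Omega:\ |K(t)|\le1,\ |K(t)g(t)|\le M\varepsilon\},\qquad B=\{X_1,\dots,X_N\in H\}.
$$

By (3.5), we can fix $M$ so that $\mathbb P(B)=\mu(H)^N\ge1-\delta$ for large $N$. It follows that $\kappa':=\lambda(H)\to\kappa$.

Write $\mathbb P_B$ and $\mathbb E_B$ for probability and expectation conditional on $B$. Under $\mathbb P_B$, the centers are independent and uniform on $H$. The two limits in (3.5) remain valid, and $\mathbb P_B(A)\to1$. Since $e^{-y}\le1-y/2$ on $[0,1]$,

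$$
\mathbb E_B\exp\Big(-\sum_jK_j^2\Big)\le\exp\Big(-\frac N2\,\mathbb E_BK_1^2\Big).
$$

The left-hand side tends to $1$, so $N\mathbb E_BK_1^2\to0$. The conditional variance of $S$ therefore tends to zero, and $s:=\mathbb E_BS\to1$. Set

$$
k=\frac N{s\kappa'}\,K\,\mathbb 1_H .
$$

Then $\int k\,d\lambda=1$ and $\|k\|_2^2=N^2\,\mathbb E_BK_1^2/(s^2\kappa')=o(N)$. Independence gives

$$
\mathbb E_B|Z|^2=s^2\left[\frac{\kappa'}N\int k^2|G|^2d\lambda+\Big(1-\frac1N\Big)\Big|\int kG\,d\lambda\Big|^2\right].
$$

As $k$ is real, $|\int kG\,d\lambda|^2=\sum_np_n|1-\hat k(n)|^2$. Using $\kappa\le1$ and (3.3), we obtain

$$
\mathbb E_B|Z|^2\ge(\kappa-o(1))\sum_np_n\ell_N(k,n)\ge(\kappa-o(1))\,\varepsilon^2. \tag{3.8}
$$

*Step 3: removal of the denominator.* On $B$, every summand of $Z$ has norm at most $M\varepsilon$. Let $v=\mathbb E_B|Z-\mathbb E_BZ|^2$. By (2.5) and (3.8),

$$
\mathbb E_B|Z|^4\le8\big(|\mathbb E_BZ|^4+3v^2+4M^2\varepsilon^2v\big)\le C_M\big(\mathbb E_B|Z|^2\big)^2 .
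$$

The event $A'=A\cap\{|S|\le1+\delta\}$ satisfies $\mathbb P_B(A')\to1$. By the Cauchy–Schwarz inequality, its complement carries only a fraction $o(1)$ of $\mathbb E_B|Z|^2$. Hence (3.7) and (3.8) yield

$$
\mathcal R_N(0)\ge\frac{\mathbb P(B)}{(1+\delta)^2}\,\mathbb E_B\big[|Z|^2;A'\big]\ge\frac{1-\delta}{(1+\delta)^2}\,(\kappa-o(1))\,\varepsilon^2 .
$$

For small $\delta$, this contradicts $\kappa_0<\kappa$. ∎

### 3.3. Least favorable priors.

**Lemma 3.8** (lower bound of the quadratic problem). *If $d\ge2$, there are admissible priors for which (3.3) holds with $\varepsilon^2=\gamma_N$. If $d=1$, the prior consisting of $p_1=1$ satisfies (3.3) for every $\varepsilon=o(1/N)$.*

*Proof.* Let $k=k_N$ be real, with $\hat k(0)=1$ and $\|k\|_2^2=o(N)$.

*Case $d=1$.* Telescoping and the Cauchy–Schwarz inequality give

$$
1=\sum_{l\ge0}\big(|\hat k(l)|^2-|\hat k(l+1)|^2\big)\le2\|k\|_2\Big(\sum_l|\hat k(l+1)-\hat k(l)|^2\Big)^{1/2}.
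$$

By (2.2), $N^2\ell_N(k,1)\ge N/(4\|k\|_2^2)\to\infty$, which proves the claim.

For $d\ge2$ we first pass from $\mathbb Z^d$ to $\mathbb R^d$. Let $\Lambda(\xi)=\prod_i(1-|\xi_i|)_+$, and let

$$
a(\xi)=\sum_n\hat k(n)\Lambda(\xi-n)
$$

be the multilinear interpolant of $\hat k$. At each point, $a$ is a convex combination of the values $\hat k(n)$. Almost everywhere, $\partial_ia$ is a convex combination of the differences $\hat k(n+\iota_i)-\hat k(n)$. In both cases, each weight has integral $1$. Jensen's inequality and (2.2) give

$$
\int|a|^2\le\|k\|_2^2,\qquad \int|\partial_ia|^2\le\int k^2|e_{\iota_i}-1|^2d\lambda,
$$

$$
|1-a(\xi)|^2\le\sum_{n\ne0}\Lambda(\xi-n)\,|1-\hat k(n)|^2 .
$$

Given an integrable, compactly supported $w\ge0$ on $\mathbb R^d$, put $\beta=1+\int w(\xi)(|\xi|+\sqrt d)^{2m}d\xi$ and

$$
p_n=\frac1\beta\Big(\frac1d\,\mathbb 1_{\{n\in\{\iota_1,\dots,\iota_d\}\}}+\int w(\xi)\Lambda(\xi-n)\,d\xi\Big),\qquad n\ne0 .
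$$

Then $\sum p_n|n|^{2m}\le1$, so these priors are admissible whenever $\beta$ stays bounded. The preceding inequalities show that

$$
\beta\sum_np_n\ell_N(k,n)\ge\frac1{dN}\int|\nabla a|^2\,d\xi+\int w\,|1-a|^2\,d\xi. \tag{3.9}
$$

*Case $d=2$.* Let $R=N^{1/(2m)}$. Take $w$ constant on the annulus $R<|\xi|<2R$ and zero elsewhere, with total mass $1/(N\sqrt{\ln N})$. Then $\beta\to1$.

It suffices to consider subsequences on which the right-hand side of (3.9) is at most $2\gamma_N$. On such a subsequence, the average of $|1-a|^2$ over the annulus is $O(1/\sqrt{\ln N})$. Since $\int|a|^2=o(N)$, the average of $|a|^2$ over $\sqrt N<|\xi|<2\sqrt N$ also tends to zero.

Write $\bar a(r)$ for the mean of $a$ on the circle of radius $r$. We can then choose $r_1\in[R,2R]$ and $r_2\in[\sqrt N,2\sqrt N]$ with $\bar a(r_1)\to1$ and $\bar a(r_2)\to0$. By the Cauchy–Schwarz inequality,

$$
|\bar a(r_1)-\bar a(r_2)|^2\le\Big(\frac1{2\pi}\int_{r_1<|\xi|<r_2}\frac{|\nabla a|}{|\xi|}\,d\xi\Big)^2\le\frac{\ln(r_2/r_1)}{2\pi}\int|\nabla a|^2d\xi .
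$$

As $\ln(r_2/r_1)\sim\frac{m-1}{2m}\ln N$, the first term on the right of (3.9) is at least $(1-o(1))\gamma_N$.

*Case $d\ge3$.* With $h$ as in (3.2), take $w(\xi)=h^2w_0(h\xi)/(dN)$. A change of variables gives

$$
\beta=1+\frac1D\int w_0(\xi)\big(|\xi|+h\sqrt d\big)^{2m}d\xi\ \longrightarrow\ \frac{D+D'}D .
$$

With $b(\xi)=a(\xi/h)$, the right-hand side of (3.9) equals

$$
\frac{h^{2-d}}{dN}J(b)=\frac{\gamma_N}DJ(b).
$$

By Lemma 2.2 this is at least $\gamma_N(D+D')/D$. Division by $\beta$ proves (3.3). ∎

### 3.4. Proofs of the theorems.

In Theorem 3.1, take $V=\Omega=\mathbb T^d$. In Theorem 3.2, translate and dilate so that $\overline\Omega\subset(-1,1)^d$, and regard $\Omega$ as a subset of the torus. This affects only constants. Fix $\chi\in C_c^\infty((-\pi,\pi)^d)$ with $\chi=1$ on $\Omega$. Then

$$
\|\chi e_n\|_{W_2^m(\mathbb R^d)}\le C|n|^m\quad(n\ne0),\qquad |\chi f|_m\le C\|f\|_{W_2^m(\mathbb R^d)},
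$$

where $\chi f$ is extended periodically. Thus, up to constants, we may use the periodic ball $|f|_m\le1$ in both theorems.

*Lower bounds.* Since $Q^*$ is linear in $f$ and $\sum p_n|n|^{2m}\le1$,

$$
\sup_{|f|_m\le1}\mathbb E\|Q^*f-f\|_{L^2(V)}^2\ge\int_V\mathcal R_N(x)\,d\lambda(x)\ge\lambda(V)\,\mathcal R_N(x_N)
$$

for some $x_N\in V$.

Let $d\ge2$. Then $\sqrt{\gamma_N}=o(N^{-1/d})$. This is clear for $d=2$, and for $d\ge3$ it is equivalent to $(m-1)(d-2)>0$. Proposition 3.6 and Lemma 3.8 now bound the worst-case error from below by $(\kappa\lambda(V)-o(1))\gamma_N$, for every sequence of schemes. On the torus, $\kappa\lambda(V)=1$.

Let $d=1$. If $N^2\mathcal R_N(x_N)\to0$ along a subsequence, we can choose $\varepsilon=o(1/N)$ with $\mathcal R_N(x_N)=o(\varepsilon^2)$ along it. This contradicts Proposition 3.6 and Lemma 3.8. Hence $\mathcal R_N(x_N)\ge cN^{-2}$ for large $N$.

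*Upper bounds for $d=1$.* Use the empty guard. For $x\in V$ and $|y|\le\pi$, the interval of radius $|y|$ about $x$ has probability at least $c|y|$. The density of $X_*(x)-x$ is therefore at most $CNe^{-cN|y|}$, uniformly in $x\in V$. Hence

$$
\mathbb E\|Q^*f-f\|_{L^2(V)}^2\le CN\int_{-\pi}^{\pi}e^{-cN|y|}\|f(\cdot+y)-f\|_2^2\,dy\le CN^{-2}|f|_1^2,
$$

and $|f|_1\le|f|_m$. Together with Lemma 3.5, this completes the proof of Theorem 3.1.

*Upper bounds on bounded domains for $d\ge2$.* Let $\psi$ be as in Theorem 3.2. The moment condition and Taylor's formula give

$$
\Big|1-\int\psi_s(t)e^{-in\cdot t}\,dt\Big|\le C\min\{1,(s|n|)^{\lceil m\rceil}\}\le C(s|n|)^m,\qquad s>0.
$$

For $d\ge3$, take $k=(2\pi)^d\psi_h$ with $h=N^{-1/(2m+d-2)}$. Then $\|k\|_\infty+\|k\|_2^2=O(h^{-d})$. Since $|e_n(t)-1|\le|n||t|$,

$$
|n|^{-2m}\ell_N(k,n)\le C\Big(h^{2m}+\frac{h^{2-d}}N\Big)\le C\gamma_N .
$$

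For $d=2$, put

$$
h_0=N^{-1/2}\ln^2N,\qquad h_1=(N\ln^2N)^{-1/(2m)},\qquad L=\ln\frac{h_1}{h_0}\sim\frac{m-1}{2m}\ln N, \tag{3.10}
$$

and take

$$
k=\frac{(2\pi)^2}L\int_{h_0}^{h_1}\psi_s\,\frac{ds}s .
$$

This kernel is supported in $|t|\le Ch_1$ and satisfies $|k(t)|\le CL^{-1}\max\{h_0,|t|\}^{-2}$. Hence $\|k\|_\infty+\|k\|_2^2=O(N/\ln^4N)$ and $\int k^2|t|^2d\lambda\le C/L$. It follows that

$$
|n|^{-2m}\ell_N(k,n)\le C\Big(h_1^{2m}+\frac1{NL}\Big)\le C\gamma_N.
$$

In both cases the support of $k$ shrinks to the origin, so the support condition of Proposition 3.4 holds for large $N$. That proposition completes the proof of Theorem 3.2. ∎

*Remark 3.9.* The lower bounds use the independence of the centers, and the fact that the unnormalized weight of a center does not depend on the other centers. They do not cover low-discrepancy centers, Voronoi weights, or bandwidths computed from the sample. We have not determined the exact constant for $d=1$ or on bounded domains.

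## 4. Examples.

**Example 1: Shepard's inverse-square kernel.** Shepard [13] recommended the exponent $2$ for planar data on practical grounds. On $\mathbb T^2$ with $1<m\le2$, a truncation of his kernel is asymptotically optimal among all kernels, including the constant. With the parameters (3.10), let

$$
k(t)=\frac{2\pi}{L}\,|t|^{-2}\,\mathbb 1_{\{h_0\le|t|\le h_1\}} .
$$

Then $\int k\,d\lambda=1$ and $\|k\|_2^2\le\|k\|_\infty=O(N/\ln^4N)$. Since $k$ is even and nonnegative,

$$
0\le1-\hat k(n)\le\min\{2,(h_1|n|)^2/2\}\le2(h_1|n|)^m .
$$

Moreover,

$$
\int k^2|e_n-1|^2d\lambda\le\int k^2(n\cdot t)^2d\lambda=\frac{\pi|n|^2}L .
$$

By Proposition 3.4, the scheme with the guard given there has worst-case mean squared error at most

$$
(1+o(1))\Big(4h_1^{2m}+\frac\pi{NL}\Big)=(1+o(1))\,\frac{2\pi m}{m-1}\,\frac1{N\ln N}.
$$

Theorem 3.1 shows that no rational scheme has a smaller constant.

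**Example 2: Dimensions seven and eight.** The piston and borehole experiments in [5] use $d=7$ and $d=8$, with $m=2$ and $m=4$. The table gives the exponent $\alpha$ in the worst-case root mean squared error $N^{-\alpha}$. The entries come from the theorems, not from simulations.

| $d$ | $m$ | Monte Carlo exponent used in [5] | Optimal exponent of a rational scheme |
|---|---|---|---|
| 7 | 2 | $2/11$ | $2/9$ |
| 7 | 4 | $4/15$ | $4/13$ |
| 8 | 2 | $1/6$ | $1/5$ |
| 8 | 4 | $1/4$ | $2/7$ |

By Theorem 3.2, the last column is attained by a compactly supported kernel of order $m$, once the scale $N^{-1/(2m+d)}$ of [5] is replaced by $N^{-1/(2m+d-2)}$. No other kernel gives a larger exponent on the Sobolev ball.
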